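# Sharp Bounds for the Re-entering Direction after Multiple Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

When $p$ central cuts are added at once in the homogeneous analytic center cutting plane method, feasibility is restored along a direction computed by damped Newton steps. Péton and Vial bound the number of these steps by $O(p\log\omega p)$, where $\omega$ is a condition number of the cuts. They obtain $O(p\log p)$ for pairwise acute cuts and, through a reformulation, for pairwise obtuse cuts. We study how far these estimates can be lowered, keeping the standard damping and the uniform initial point.

Equiangular cuts force $\frac12\sqrt p\log(\omega p)-O(\sqrt p)$ steps on every method that moves within Dikin's ellipsoids. In the two special cases this limit is reached: the worst case is $\frac12\sqrt p\log p+O(\sqrt p)$. For arbitrary cuts the worst case is $c_p\log\omega$, with an explicit $c_p=\frac12\sqrt p+O(1)$, up to an additive term independent of the data. Our bound on that term is exponential in $p$ in general, and polynomial in fixed dimension.

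**keywords:** Cutting planes, multiple cuts, damped Newton method, worst-case complexity

## 1 Introduction

An analytic center cutting plane method must recover an interior point each time the oracle returns central cuts. For $p$ simultaneous cuts, Goffin and Vial [6] move toward the point of Dikin's ellipsoid where the product of the new slacks is largest. Finding this point amounts to minimizing a convex quadratic form plus the logarithmic barrier of the orthant in $R^p$. The same problem arises in the scaling of positive semidefinite matrices [7] and in risk parity portfolios [14].

Péton and Vial [12] carry this construction over to the homogeneous method of [10], and solve the auxiliary problem by damped Newton steps. From the theory of augmented barriers [11] they derive the bound $O(p\log\omega p)$. They remove the condition number $\omega$ when the cuts are pairwise acute and, by passing to the inverse matrix, when they are pairwise obtuse. Each of these estimates divides the initial gap in the objective by a constant decrease per step.

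Path-following methods have guarantees proportional to $\sqrt p$ instead of $p$ [7, 11]. The recent comparison of Dvurechensky and Nesterov [5] gives path-following a similar square-root advantage for general self-concordant functions. One may ask whether this advantage reflects the behavior of the scheme of [12] or only its analysis.

We first give a lower bound, using equiangular cuts and a distance argument of the kind developed by Nesterov and Todd [9]. Most of the paper then shows that this example is extremal in two regimes.

- In the two special cases of [12], the worst case of the unmodified scheme is $\frac12\sqrt p\log p+O(\sqrt p)$. No method confined to Dikin's ellipsoids has a better leading constant.
- For arbitrary cuts, we find the exact coefficient of $\log\omega$ for every $p$. It is $\frac12\sqrt p+O(1)$, and the remainder does not depend on $\omega$.

The general result rests on a property of individual coordinates. Each coordinate has a finite list of thresholds, fixed by the cuts. Away from them, the full Newton step almost exactly doubles that coordinate, wherever the other coordinates of the iterate are. We derive this from the convex hull property of weighted least squares solutions, due to Dikin and to Ben-Tal and Teboulle [3]. The resulting picture, with long regular stretches and boundedly many disturbances, is familiar for central paths from Vavasis and Ye [15] and Allamigeon et al. [1]. Here it is established for iterates that are not required to stay near any path.

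Two limitations should be stated. First, our remainder in the general case is $O(2^pp^{3/2}\log p)$, or $O(p^{n+1/2}\log p)$ in dimension $n$. For general cuts with moderate $\omega$ we therefore do not improve on [12]. Second, the lower bounds do not cover long steps, such as the box-constrained Newton steps used in [4] to scale nonnegative matrices.

## 2 The Direction Finding Scheme

### 2.1 The auxiliary problem

Let $p\ge2$, and let $V$ be the Gram matrix of the new cuts in Dikin's metric. Rescaling a cut does not affect the re-entering direction, so we take $V$ with unit diagonal. We write $V=A^TA$, where $A$ has $n=\operatorname{rank}V$ rows and unit columns $a_1,\dots,a_p$. We set $\langle y,z\rangle_V=\langle Vy,z\rangle$ and $\|z\|_V=\|Az\|$. The vector of all ones is $e$, and $\log$ is the natural logarithm.

Problem (3.2) of [12] minimizes $\frac p2\langle V\beta,\beta\rangle-\sum_j\log\beta_j$. Newton's method is invariant under the substitution $x=\sqrt p\,\beta$, which gives

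$$\min_{x>0}\Big\{f(x)=\tfrac12\|x\|_V^2-\sum_{j=1}^p\log x_j\Big\}.\tag{2.1}$$

**Definition 2.1** *The condition number $\omega=\omega(V)\ge1$ is given by*
$$1/\omega=\min\{\|z\|_V^2 \mid z\ge0,\ \|z\|=1\}.$$

This is the ratio $\gamma_u/\gamma_l$ of [12] for the reference point $\hat\beta=e$.

**Assumption 2.1** *$\omega$ is finite. Equivalently, some direction strictly satisfies all the new cuts.*

Problem (2.1) then has a unique solution $x^*$. It satisfies $x_j^*(Vx^*)_j=1$ for all $j$, so that $\|x^*\|_V^2=p$.

**Definition 2.2** *For $S\subset\{1,\dots,p\}\setminus\{j\}$, let $\delta_{jS}$ be the distance from $a_j$ to the span of $\{a_i \mid i\in S\}$. The set $T_j$ of thresholds of coordinate $j$ is obtained by rounding the numbers $\log(1/\delta_{jS})$, for $\delta_{jS}>0$, to a nearest integer. We put $m=\max_j|T_j|$.*

A nonzero distance is always realized by a set of at most $n-1$ vectors. Hence
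$$1\le m\le\min\{2^{p-1},\,p^{n-1}\}.\tag{2.2}$$

### 2.2 The damped Newton scheme

We analyze the damped phase of Scheme (3.3) of [12], for a fixed tolerance $0<\theta<1$.

$$\begin{array}{ll}
\textbf{Initialization}& x=e/\sqrt p.\\
\textbf{Basic step}& 1.\ \text{Compute } d=-f''(x)^{-1}f'(x)\text{ and }\lambda=\|d\|_{f''(x)}.\\
&2.\ \text{If }\lambda\le\sqrt\theta,\text{ stop.}\\
&3.\ \text{Set }\alpha=1/(1+\lambda),\text{ replace }x\text{ by }x^+=x+\alpha d,\text{ and go to 1.}
\end{array}\tag{2.3}$$

The initial point is $\beta^0=e/p$, as in Lemma 3.2 of [12]. It is also the point of Theorem 3.2 there, when $\gamma_u$ is computed from the Hessian $pV$ of the quadratic term.

We denote by $N(V)$ the number of steps of (2.3). Constants in $O(\cdot)$ depend at most on $\theta$.

### 2.3 Complexity of the scheme

Define
$$\bar\alpha=\frac1{1+\sqrt p},\qquad c_p=\frac1{2\log(1+\bar\alpha)}=\tfrac12\sqrt p+O(1).$$

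**Theorem 2.1** *The following statements hold for every $p\ge2$, under Assumption 2.1.*

1. *For every $\omega\ge1$ there is a matrix $V_\omega$, with condition number $\omega$ and nonpositive off-diagonal entries, such that $N(V_\omega)\ge c_p\log(\omega p/6)$. Moreover $V_1=I$.*
2. *For every $V$,*
$$N(V)\le c_p\log(\omega p)+O(m\,p^{3/2}\log p).$$
3. *If $V$ has nonnegative entries, then*
$$N(V)\le\tfrac12\sqrt p\log p+O(\sqrt p).$$
4. *If $V$ has nonpositive off-diagonal entries, then*
$$N(V)\le c_p\log\omega+O(\sqrt p\log p).$$
*In this case the bound of statement 3 holds for the inverse formulation (3.6) of [12].*

In particular, the maximum of $N(V)$ over all matrices with condition number $\omega$ equals $c_p\log\omega+O(2^pp^{3/2}\log p)$.

### 2.4 Elementary properties of the iterates

At an iterate $x$, let $X=\operatorname{diag}(x)$ and
$$M=XVX,\qquad u=X^{-1}d,\qquad v=x+d,\qquad g=e-Me,$$
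$$E=\|x\|_V^2,\qquad r_j=x_j^*/x_j,\qquad R=\sum_jr_j.$$
A superscript $+$ refers to the next iterate. The Newton equation takes the equivalent forms
$$(I+M)u=g,\qquad e-u=XVv,\qquad X^{-1}v=2(I+M)^{-1}e.\tag{2.4}$$
The decrement satisfies
$$\lambda^2=\|u\|^2+\|d\|_V^2=\langle g,u\rangle=\langle e,u\rangle-\langle x,d\rangle_V.\tag{2.5}$$

**Lemma 2.1** *At every iterate:*

*i) $\|v\|_V^2\le p$, $\ \|d\|_V^2\le E\le p$, $\ \lambda\le\sqrt{2p}$, and $\alpha\le1+\alpha u_j\le2$;*

*ii) $g_j^+=(1-\alpha)(1+\alpha u_j)g_j+\alpha^2u_j^2$, and $g\ge0$;*

*iii) $f(x)-f(x^*)\le p\log(R/p)$.*

*At the initial point, $R\le p\sqrt{\omega p}$ and $\max_jr_j\le p\sqrt\omega$.*

**Proof:**

By (2.4), $\|v\|_V^2=4\langle M(I+M)^{-2}e,e\rangle\le p$. Initially $E\le p$, and $x^+=(1-\alpha)x+\alpha v$, so this inequality is preserved.

The matrix $(I+M)^{-1}(I-M)$ maps $e$ to $u$, commutes with $M$, and has norm at most 1. Thus $\|u\|^2\le p$ and $\|d\|_V^2\le E$. Together with $|\alpha u_j|\le\alpha\lambda=1-\alpha$, this proves i).

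Since $Mu=g-u$, we have
$$1-g_j^+=(1+\alpha u_j)\big(1-\alpha u_j-(1-\alpha)g_j\big),$$
which is the recursion in ii). Initially $g=e-Ve/p\ge0$, so $g$ stays nonnegative.

Statement iii) follows from the concavity of the logarithm and the identity
$$f(x)-f(x^*)=\tfrac12(E-p)+\sum_j\log r_j.\tag{2.6}$$
The initial bounds follow from $\|x^*\|^2\le\omega p$. □

By (A.1) in Appendix A, the number of steps remaining at $x$ is $O(f(x)-f(x^*))$. Lemma 2.1 thus contains the estimate $O(p\log\omega p)$ of [12].

The next lemma says that the step lengths are at least $\bar\alpha$ on average. It is proved in Appendix B.

**Lemma 2.2** *The first $k$ step lengths satisfy*
$$\sum_{i=0}^{k-1}\log(1+\alpha_i)\ge k\log(1+\bar\alpha)-\tfrac12 .$$

## 3 Lower bounds

### 3.1 Equiangular cuts

**Lemma 3.1** *If $Ve=\sigma e$, then $N(V)\ge c_p\log\big(p/(6\sigma)\big)$.*

**Proof:**

Here $x^*=e/\sqrt\sigma$. At a point $x=\psi x^*$ we have $Me=\psi^2e$, and hence $u=se$ with $s=(1-\psi^2)/(1+\psi^2)$. The iterates therefore stay on the ray through $e$.

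Since $\lambda\ge|s|\sqrt p$ and $|s|\le1$, we get $\alpha s\le\bar\alpha$. Each step multiplies $\psi$ by at most $1+\bar\alpha$. Initially $\psi^2=\sigma/p$. At termination $\lambda<1$, so $s<1/\sqrt2$ and $\psi^2=(1-s)/(1+s)>1/6$. □

Consider the equiangular cuts with Gram matrix
$$V_\omega=I-\frac{1-1/\omega}{p-1}\,(ee^T-I).$$
Its smallest eigenvalue is $1/\omega$, with eigenvector $e$, so its condition number is $\omega$. Lemma 3.1 gives statement 1 of Theorem 2.1.

These cuts can occur at the first call to the oracle. For the cone $R^{p+1}_+$ with its logarithmic barrier, the first center of the homogeneous method is $e$ and the Hessian is $2I$. Any $p$ unit vectors orthogonal to $e$ define homogeneous central cuts at that point.

**Remark 3.1** *For even $p$, the coefficient $c_p$ is already attained with $n=2$. Take $p/2$ copies of each of the vectors $(\pm\sqrt{1-t^2},\,t)$, where $t^2=1/(2\omega)$. For $z\ge0$, let $z_\pm$ be the sums of its entries over the two groups. Then*
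$$\|z\|_V^2=(1-t^2)(z_+-z_-)^2+t^2(z_++z_-)^2\ge2t^2\|z\|^2,$$
*with equality when $z$ has a single unit entry in each group. The condition number is thus $\omega$. Since $Ve=pt^2e$, Lemma 3.1 gives $N(V)\ge c_p\log(\omega/3)$.*

### 3.2 Other short-step methods

**Definition 3.1** *A short-step method is any sequence of positive vectors that starts at $e/\sqrt p$, satisfies $\|X^{-1}(x^+-x)\|\le1$ at each step, and ends at a point where $\lambda\le\sqrt\theta$.*

The directions are arbitrary, and every step inside Dikin's ellipsoid of $f$ is allowed.

**Theorem 3.1** *A short-step method takes at least $\frac12\sqrt p\log(\omega p)-O(\sqrt p)$ steps on $V_\omega$. It takes at least $\frac12\log_2\omega(V)-O(1)$ steps on every $V$.*

**Proof:**

A step increases $\sum_j\log x_j$ by at most $\langle e,X^{-1}(x^+-x)\rangle\le\sqrt p$. On $V_\omega$, the initial value of $\sum_j\log r_j$ is $\frac p2\log(\omega p)$. By (2.6) and (A.2), its final value is at most $\frac p2+O(1)$. This proves the first claim.

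For the second, let $z$ attain the minimum in Definition 2.1. Then
$$\frac1{\max_jx_j^*}\le\sum_j\frac{z_j}{x_j^*}=\langle z,x^*\rangle_V\le\sqrt{p/\omega}.$$
So initially some $r_j$ is at least $\sqrt\omega$. A step at most doubles $x_j$, and by (A.2) the final $r_j$ is at most $1/(1-\sqrt\theta)$. □

**Remark 3.2** *The path-following estimate quoted in Theorem 3.2 of [12] has no factor $\sqrt p$ in front of $\log(\gamma_u/\gamma_l)$. It cannot hold in that form for a short-step method.*

## 4 Matching upper bounds

### 4.1 General case

Put $\ell=\log(8\sqrt p)$. By Lemma 2.1, a step changes $\log x_j$ by at most $\ell$ in absolute value. Let $\Delta_j(t)$ be the distance from a real number $t$ to $T_j$. At an iterate we abbreviate $\Delta_j(\log x_j)$ to $\Delta_j$.

**Lemma 4.1** *At every iterate, $|1-u_j|\le\frac12\exp(\ell-\Delta_j)$ for all $j$.*

**Proof:**

Let $H=I+\sum_ix_i^2a_ia_i^T$. From (2.4), $Av=2H^{-1}Ax$ and $1-u_j=x_j\langle a_j,Av\rangle$. Since $\|Ax\|\le\sqrt p$,
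$$|1-u_j|\le2\sqrt p\;x_j\|H^{-1}a_j\|.\tag{4.1}$$
The vector $H^{-1}a_j$ minimizes $q(w)+\frac12\sum_{i\ne j}x_i^2\langle a_i,w\rangle^2$, where
$$q(w)=\tfrac12\|w\|^2+\tfrac12x_j^2\langle a_j,w\rangle^2-\langle a_j,w\rangle.$$

We now use the convex hull argument of [3]. Suppose that a term $\frac t2\langle a,w\rangle^2$, $t\ge0$, is added to a strictly convex quadratic function on a subspace $L$. By the Sherman–Morrison formula, the new minimizer lies on the segment joining the minimizers of the original function on $L$ and on $L\cap a^\perp$.

Apply this to each $i\neq j$ in turn. It follows that $H^{-1}a_j$ is a convex combination of the minimizers $w_S$ of $q$ on the subspaces $\{a_i\mid i\in S\}^\perp$, with $j\notin S$.

Let $b_S$ be the projection of $a_j$ on such a subspace. Then $\|b_S\|=\delta_{jS}$ and $w_S=b_S/(1+x_j^2\delta_{jS}^2)$. Therefore
$$x_j\|H^{-1}a_j\|\le\max_S\frac{x_j\delta_{jS}}{1+x_j^2\delta_{jS}^2}\le\exp\big(\tfrac12-\Delta_j\big).$$
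The last inequality uses $t/(1+t^2)\le\exp(-|\log t|)$ for $t>0$, and the term $\frac12$ accounts for rounding. Since $2\exp(\frac12)\le4$, the result follows from (4.1). □

At a given iterate, call $j$ *free* if $\Delta_j\ge3\ell$, and *held* otherwise. Let $J$ and $B$ be the sets of free and held indices, and define
$$\varepsilon=\sum_{j\in J}|1-u_j|,\qquad \mu^2=\sum_{j\in B}u_j^2+\|d\|_V^2.$$
Free indices satisfy $|1-u_j|\le\frac12$.

The quantities $\varepsilon$ and $\mu$ measure the departure from the pattern in which $u_j=1$ on $J$ and $u_j=0$ on $B$. Their accumulated size can be bounded without reference to $\omega$.

**Lemma 4.2** *Summing over all steps of Scheme (2.3),*
$$\sum_k\alpha_k\varepsilon_k\le m\sqrt p,\qquad\sum_k\alpha_k\mu_k^2=O(mp\log p).$$

**Proof:**

For the first sum, let $\chi_j(\xi)$ be the integral of $\exp(\ell-\Delta_j(t))$ over the set $\{t\le\xi\mid\Delta_j(t)\ge2\ell\}$. Then $0\le\chi_j\le2m\exp(-\ell)$.

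If a step decreases $x_j$, Lemma 4.1 gives $\Delta_j<\ell$. The whole move of $\log x_j$ then takes place where $\Delta_j(t)<2\ell$. Consequently $\chi_j(\log x_j)$ never decreases.

If $j$ is free, $\log x_j$ increases by an amount between $\alpha/3$ and $\log2$. Along this move $\Delta_j(t)\ge2\ell$, and the integrand is at least $\frac12\exp(\ell-\Delta_j)\ge|1-u_j|$. Thus $\chi_j(\log x_j)$ gains at least $\alpha|1-u_j|/3$. Summing over steps and indices,
$$\sum_k\alpha_k\varepsilon_k\le6mp\exp(-\ell)\le m\sqrt p.$$

For the second sum, let $\varphi_j(\xi)$ be the length of the set $\{t\le\xi\mid\Delta_j(t)\le4\ell\}$, and put
$$\Phi=\tfrac12E-\sum_j\varphi_j(\log x_j).$$
This potential stays between $-8\ell mp$ and $p/2$. In one step, the term $\varphi_j$ changes by exactly $\log(1+\alpha u_j)$ if $j$ is held, and does not decrease if $j$ is free. Hence
$$\Phi^+-\Phi\le\alpha\langle x,d\rangle_V+\tfrac{\alpha^2}2\|d\|_V^2-\sum_{j\in B}\log(1+\alpha u_j).$$
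By (2.5),
$$\langle x,d\rangle_V=\sum_{j\in B}u_j+\sum_{j\in J}u_j(1-u_j)-\mu^2\le\sum_{j\in B}u_j+2\varepsilon-\mu^2.$$
Since $1+\alpha u_j\ge\alpha$, we also have
$$\alpha u_j-\log(1+\alpha u_j)\le\frac{\alpha^2u_j^2}{2\min\{1,1+\alpha u_j\}}\le\frac{\alpha u_j^2}2.$$
Combining these inequalities gives $\Phi^+-\Phi\le-\frac12\alpha\mu^2+2\alpha\varepsilon$. Therefore
$$\sum_k\alpha_k\mu_k^2\le p+16\ell mp+4m\sqrt p.\qquad\square$$

We measure progress by $R$ rather than by $f$.

**Lemma 4.3** *If $R\ge4p$, then*
$$(1+\alpha)(R^+-2p)\le(R-2p)\exp(6\alpha\varepsilon+10\alpha\mu^2).$$

**Proof:**

We use $r_j^+=r_j/(1+\alpha u_j)$ and $R\le2(R-2p)$.

Suppose first that $\mu\le\frac12$. We have the identity
$$(1+\alpha)R^+=R+\alpha\sum_jr_j\frac{1-u_j}{1+\alpha u_j}.\tag{4.2}$$
The free indices contribute at most $\varepsilon R$ to the sum. By (2.4) and Lemma 2.1,
$$\sum_jr_j(1-u_j)=\langle x^*,v\rangle_V\le p,$$
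so $\sum_{j\in B}r_j(1-u_j)\le p+\varepsilon R$. For held indices, $1-u_j>0$ and $1+\alpha u_j\ge\frac12$. Their contribution to the sum in (4.2) is thus at most $2p+2\varepsilon R$. It follows that
$$(1+\alpha)(R^+-2p)\le R-2p+3\alpha\varepsilon R\le(R-2p)(1+6\alpha\varepsilon).$$

Suppose now that $\mu>\frac12$. Every index satisfies $u_j\ge-\mu$, and $\alpha\le1/(1+\mu)$. Hence
$$R^+\le\frac R{1-\alpha\mu}\le R\big(1+\alpha\mu(1+\mu)\big)\le R(1+3\alpha\mu^2).$$
This gives $R^+-2p\le(R-2p)(1+6\alpha\mu^2)$. We conclude with $1+\alpha\le1+4\alpha\mu^2$. □

**Proof of statement 2 of Theorem 2.1:**

Suppose that $R\ge4p$ at iterates $0,\dots,k$. Multiplying the inequalities of Lemma 4.3, and using Lemmas 2.1 and 4.2, we obtain
$$\sum_{i=0}^{k-1}\log(1+\alpha_i)\le\tfrac12\log(\omega p)+O(mp\log p).$$
Lemma 2.2 then gives $k\le c_p\log(\omega p)+O(mp^{3/2}\log p)$. As soon as $R<4p$, the gap is at most $p\log4$, and only $O(p)$ steps remain. □

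### 4.2 Special case #1: acute angles

Assume that $V$ has nonnegative entries. The main point is that no single coordinate can carry much of a large Newton step.

**Lemma 4.4** *At every iterate:*

*i) $0\le g\le e$ and $\frac12\|g\|^2\le\lambda^2\le\|g\|^2\le p$;*

*ii) $\|u\|_\infty\le2+\log(1/\alpha)$;*

*iii) $x_j^*\le1$ and $r_j\le2p$ for all $j$.*

**Proof:**

The matrix $M$ is nonnegative, and its row sums are at most 1 because $g\ge0$. Hence $g\le e$ and $0\preceq M\preceq I$. Since $\lambda^2=\langle(I+M)^{-1}g,g\rangle$, statement i) follows.

Let $C=(I-M)/2$. Its operator norm is at most 1 for the maximum norm and at most $\frac12$ for the Euclidean norm. From $u=\frac12\sum_{i\ge0}C^ig$ we get
$$\|u\|_\infty\le\tfrac12\sum_{i\ge0}\min\{1,2^{-i}\|g\|\}\le\tfrac12\big(3+\log_2\max\{1,\|g\|\}\big).$$
As $\|g\|\le\sqrt2/\alpha$, this proves ii).

Finally, $(x_j^*)^2\le x_j^*(Vx^*)_j=1$. We also have $1-u_j=x_j\langle a_j,Av\rangle\le x_j\sqrt p$, so $x_j$ can decrease only if $x_j>1/\sqrt p$. In that case $x_j^+\ge\alpha x_j\ge\bar\alpha/\sqrt p\ge1/(2p)$. Thus $x_j\ge1/(2p)$ throughout. □

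We now follow the potential $\Psi=\sum_jg_jr_j$.

**Lemma 4.5** *At every iterate $\lambda^2\le\Psi$. There is an absolute constant $0<\alpha_*\le\frac14$ such that, whenever $\alpha\le\alpha_*$,*
$$\Psi^+\le(1-\alpha+\alpha^{3/2})\Psi.$$

**Proof:**

Since $f'(x^*)=0$,
$$\Psi-\sum_jg_j=\langle f'(x)-f'(x^*),x-x^*\rangle=\|x-x^*\|_V^2+\sum_j\Big(r_j-2+\frac1{r_j}\Big).$$
All terms on the right are nonnegative. Therefore $\Psi\ge\sum_jg_j\ge\lambda^2$ and $\Psi\ge\sum_j\max\{r_j-2,0\}$. With $U=2+\log(1/\alpha)$, Lemma 4.4 gives
$$\sum_jr_ju_j^2\le2\lambda^2+U^2\Psi\le\tfrac32U^2\Psi.$$
Choose $\alpha_*$ so that $3\alpha U^2\le\sqrt\alpha\le\frac12$ for all $\alpha\le\alpha_*$. For such steps $1+\alpha u_j\ge\frac12$, and Lemma 2.1 ii) yields
$$\Psi^+=(1-\alpha)\Psi+\sum_j\frac{\alpha^2r_ju_j^2}{1+\alpha u_j}\le(1-\alpha+3\alpha^2U^2)\Psi\le(1-\alpha+\alpha^{3/2})\Psi.\qquad\square$$

**Lemma 4.6** *If $\alpha>\alpha_*$, then $f(x)-f(x^*)=O(\sqrt p)$.*

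**Proof:**

Write $\Gamma=f(x)-f(x^*)$ and $h_j=\log r_j-1+1/r_j\ge0$. Expanding $f$ at $x^*$ gives
$$\Gamma=\tfrac12\|x-x^*\|_V^2+\sum_jh_j.$$
Because $V$ is nonnegative, $f$ is convex in the variables $\log x_j$, with gradient $-g$. Hence $\Gamma\le\sum_jg_j\log r_j$.

If $g_j\le\frac12$, then $g_j\log r_j\le g_j+\frac12h_j$. There are at most $4\|g\|^2$ other indices, and each contributes at most $\log(2p)$. Thus
$$\Gamma\le\sqrt p\,\|g\|+\tfrac12\Gamma+4\|g\|^2\log(2p).$$
Since $\|g\|\le\sqrt2/\alpha_*$, the result follows. □

**Proof of statement 3 of Theorem 2.1:**

By Lemma 4.6, only $O(\sqrt p)$ steps remain at the first iterate with $\alpha>\alpha_*$. It suffices to count the earlier steps, which all satisfy $\bar\alpha\le\alpha\le\alpha_*$.

Initially $\Psi\le R\le p^{3/2}$. The function $\alpha-\alpha^{3/2}$ increases on $[0,\frac14]$. By Lemma 4.5, the number of these steps needed to reach $\Psi\le p$ is at most
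$$1+\frac{\log p}{2(\bar\alpha-\bar\alpha^{3/2})}=\tfrac12\sqrt p\log p+O(\sqrt p).$$

For the subsequent steps, $3\le\lambda\le\sqrt\Psi$ implies $\alpha\ge1/(2\sqrt\Psi)$. Lemma 4.5 then gives $\Psi^+\le\Psi-\frac14\sqrt\Psi$. So $\sqrt\Psi$ decreases by at least $\frac18$ per step, which can happen at most $8\sqrt p$ times. □

### 4.3 Special case #2: obtuse angles

Assume that the off-diagonal entries of $V$ are nonpositive. Then $\|z\|_V\ge\|\,|z|\,\|_V$ for all $z$, so $V$ is positive definite by Assumption 2.1. A positive definite matrix with this sign pattern has a nonnegative inverse (Lemma 3.3 of [12]).

After scaling to unit diagonal, problem (3.6) of [12] is problem (2.1) with $V^{-1}$ in place of $V$. Statement 3 therefore applies to it, and $V=I$ shows that the bound is sharp. It remains to treat the scheme applied to $V$ itself.

**Lemma 4.7** *Let $\rho=\max_jr_j$. At every iterate $r\ge e$, and*
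$$\rho^+-\frac1{\rho^+}\le\frac1{1+\alpha}\Big(\rho-\frac1\rho\Big).$$

**Proof:**

We have $(x_j^*)^2\ge x_j^*(Vx^*)_j=1$, so $r\ge e$ initially. Assume that $r\ge e$ at the current iterate.

The $j$th component of $(I+M)r$ is $r_j+1/r_j$, which lies between $2$ and $\rho+1/\rho$. Since $(I+M)^{-1}$ is nonnegative, (2.4) gives
$$\frac{2}{\rho+1/\rho}\,x^*\le v\le x^*.$$
The right-hand inequality implies $r^+\ge e$.

Put $\psi=1/\rho$ and $s=(1-\psi^2)/(1+\psi^2)\in[0,1]$. The left-hand inequality implies $\psi^+\ge\psi(1+\alpha s)$. Consequently
$$\frac1{\psi^+}-\psi^+\le\frac{1-\psi^2-2\alpha s\psi^2}{\psi(1+\alpha s)}=\Big(\frac1\psi-\psi\Big)\Big(1-\frac\alpha{1+\alpha s}\Big).$$
The last factor is at most $1/(1+\alpha)$. □

**Proof of statement 4 of Theorem 2.1:**

Initially $\rho\le p\sqrt\omega$. By Lemmas 2.2 and 4.7, after $2c_p\big(\log(p^2\sqrt\omega)+\frac12\big)+1$ steps at most, either the scheme has stopped or $\rho-1/\rho\le1/p$. In the latter case the gap is at most $p\log\rho\le1$, and $O(1)$ steps remain. □

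The matrices $V_\omega$ belong to this class. The passage to the inverse matrix in [12] is thus necessary for Scheme (2.3) to have a bound independent of the data.

## 5 Conclusion

In the two special cases of [12], the estimate $O(p\log p)$ can be lowered to $\frac12\sqrt p\log p+O(\sqrt p)$ without changing the algorithm. Orthogonal cuts show that no short-step method can improve the leading term.

For arbitrary cuts, the coefficient of $\log\omega$ can be lowered from order $p$ to exactly $c_p$, and no further, at the price of a remainder independent of the data. The dependence on $\omega$ itself is present on every instance.

We have not determined the true size of the remainder in the general case. Powell's examples [13] for Karmarkar's algorithm, which is a Newton method in suitable coordinates [2], suggest that it cannot be made as small as in the special cases. A natural question is whether it is polynomial in $p$ in every dimension.

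## A Standard Facts on Self-Concordant Functions

The function $f$ in (2.1) is self-concordant. We use the following consequences.

**Theorem A.1 (Theorems 4.1.12 and 4.1.13 of [8])** *A damped Newton step satisfies*
$$f(x^+)\le f(x)-\big(\lambda-\log(1+\lambda)\big).\tag{A.1}$$
*If $\lambda<1$ at $x$, then*
$$f(x)-f(x^*)\le-\lambda-\log(1-\lambda),\qquad\|x-x^*\|_{f''(x)}\le\frac\lambda{1-\lambda}.\tag{A.2}$$

## B The Average Step Length

**Proof of Lemma 2.2:**

By (2.4), $\langle e,u\rangle=p-E-\langle x,d\rangle_V$. With (2.5), this gives $2\langle x,d\rangle_V=p-\lambda^2-E$. Since $\|d\|_V^2\le E$,
$$E^+-E=\alpha(p-\lambda^2)-\alpha E+\alpha^2\|d\|_V^2\le\alpha(p-\lambda^2)=(p-1)\alpha+2-\frac1\alpha.\tag{B.1}$$

Let $\kappa(t)=(1+t)(t^{-2}+p-1)$, and put
$$\bar\kappa=\kappa(\bar\alpha)=2(p+\sqrt p)(1+\bar\alpha).$$
For $0<t\le1$, define
$$F(t)=\bar\kappa\log\frac{1+t}{1+\bar\alpha}+\frac1t-2-(p-1)t.$$
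We have $F(\bar\alpha)=0$ and $F'(t)=(\bar\kappa-\kappa(t))/(1+t)$.

The function $\kappa$ is strictly convex and $\kappa'(\bar\alpha)<0$. So $F'$ is negative before $\bar\alpha$, positive just after it, and changes sign at most once more. Moreover,
$$F(1)\ge\tfrac12\bar\kappa(1-\bar\alpha)-p=p\bar\alpha>0.$$
Hence $F\ge0$ on $(0,1]$. Together with (B.1), this gives
$$\log(1+\alpha)\ge\log(1+\bar\alpha)+\frac{E^+-E}{\bar\kappa}.$$
Summing over the first $k$ steps, and using $0\le E\le p$ and $\bar\kappa\ge2p$, proves the lemma. □
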